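# The Effective Dimension of Multistage Stochastic Integer Programs with Poisson Network Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable piecewise linear approximations are a standard tool for stochastic programs with network recourse, although the true recourse function is not separable. This study determines when they are asymptotically optimal in a multistage fleet model with indivisible containers. The model has $n$ ports, $O(n)$ containers, bounded costs, and independent Poisson loads of total rate $O(n)$ per period. Apart from $h$ hubs, ports exchange containers directly only through random loads, whose rates $\lambda_{ij}$ have bounded row and column sums. We call $d=h+\sum\lambda_{ij}^2$ the effective dimension. Over $T$ periods, some policy that is greedy for fixed separable convex functions is within $O(nT^2(d/n)^{1/8})$ of the optimal policy. Conversely, every such rate matrix with $\sum\lambda_{ij}^2$ above a constant admits a one-hub instance on which all these policies lose $\Omega(n(d/n)^2)$. The same number governs computation. For fixed $T$ and $\delta$, a policy within $\delta n$ of the optimum can be found in randomized time exponential in $(1+d)\log^Tn$, and in polynomial time when $d$ is bounded. The exponent is essentially optimal under the randomized exponential time hypothesis.

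Keywords: stochastic integer programming, piecewise linear approximation, network recourse, approximation scheme.

## 1. Introduction

A freight forwarder decides every day which loads to accept and where to send its empty containers. These decisions determine tomorrow's stock at every port, so the state space is far too large for dynamic programming. A common remedy replaces the expected future cost by a sum of convex piecewise linear functions, one for each port. Each daily problem then becomes a minimum cost flow problem with an integer solution.

### *1.1. Motivation*

Zhou et al. (2020) ask why this remedy works so well for network recourse. They study the convergence of a learning algorithm for two-stage programs. They also point out that the applications are sequential, and they leave general integer programs for future research.

A sequential integer problem raises a question that comes before convergence. The same functions must guide decisions in many random states, while the true value of a container depends on the stocks elsewhere. It is therefore unclear whether *any* separable functions give a good policy.

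We study this question with a bounded average number of containers per port. One accepted load then changes the stocks at both of its ends by an amount comparable to the stocks themselves, and this interaction does not weaken as the network grows. We show that one number $d$ controls both the loss from separability and the cost of finding a good policy. It is the number of hubs plus the sum of the squared load rates between the other ports.

### *1.2. Related literature*

We consider a dynamic network with random arc capacities (Cheung and Powell, 1996). There are $n\ge2$ ports, $N\ge1$ containers and $T$ periods. A *state* is a vector $S\in\mathbb Z_+^n$ with sum $N$. The initial state $S_1$ is given.

The network of each period has an origin node $i^-$ and a destination node $i^+$ for every port $i$. It may also have transit nodes. Arcs from origins to destinations have costs in $[-1,1]$. Arcs from origins to transit nodes, or from transit nodes to destinations, have costs in $[-\frac12,\frac12]$. Parallel arcs are allowed, and all data may depend on the period.

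Arc $e$ has capacity $u_e+D_e$. Here $u_e\in\mathbb Z_+\cup\{\infty\}$ is fixed, and the number of *loads* $D_e$ is Poisson with mean $\lambda_e$, independently over arcs and periods. Every port has an uncapacitated holding arc from $i^-$ to $i^+$.

After observing the loads $D_t$, the manager chooses an integer flow $x_t$ that takes all containers from origins to destinations. The arrivals $S^+(x_t)$ form the next state. The problem is

$$V^*=\min\ E\sum_{t=1}^T c_t^{\top}x_t, \tag{1}$$

over nonanticipative policies. For a separable convex function $\theta$, let

$$Q_t(S,D;\theta)=\min_x\ \{c_t^{\top}x+\theta(S^+(x))\}. \tag{2}$$

A *separable policy* fixes functions $\theta^2,\dots,\theta^{T+1}$ in advance and, in period $t$, takes a minimizer of (2) with $\theta=\theta^{t+1}$. Let $V^{\rm sep}$ be the infimum of the expected cost over all such functions and all nonanticipative tie-breaking rules.

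Earlier work falls into three groups.

The first group develops separable approximation methods (Cheung and Powell, 2000; Godfrey and Powell, 2002; Powell et al., 2004; Nascimento and Powell, 2013; Zhou et al., 2020). Its optimality results concern two stages, separable objectives, or a scalar resource state. We do not use these results.

The second group uses relaxations. Fluid guarantees become tight when there are many vehicles per location (Banerjee et al., 2022). The closest work is that of Balseiro et al. (2021), who prove that a Lagrangian policy is asymptotically optimal for hub-and-spoke networks with a bounded number of vehicles per spoke. They treat pricing over an infinite horizon and obtain a faster rate than ours. We allow most of the traffic to run directly between spokes. Theorem 5 shows that no efficiently computable relaxation is then tight in general, unless NP $\subseteq$ BPP.

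The third group studies mean-field approximation. For controlled diffusions, Cardaliaguet et al. (2023) treat nonconvex costs with identical agents. Jackson and Lacker (2023) treat heterogeneous agents under convexity or smallness conditions. Sums of squared interaction strengths appear in that work and in the static spin models of Basak and Mukherjee (2017) and Jain et al. (2019). Arora et al. (1999) give approximation schemes for dense static problems. Our ports are heterogeneous, our decisions are integer, and a constrained flow problem couples the ports in every period.

We borrow several ideas:

- gradients of low complexity (Chatterjee and Dembo, 2016) and their spectral covering (Basak and Mukherjee, 2017);
- the cavity method of deleting one node (see Aldous, 2001);
- regularization by entropy increments (Tao, 2006);
- learning costs by matching expected features (Abbeel and Ng, 2004).

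### *1.3. Contributions*

Under the bounded-traffic assumptions (A.1) and (A.2) below, our results are as follows.

1. We characterize the rate matrices for which separable policies are asymptotically optimal. For a fixed horizon their loss is $o(n)$ whenever $d=o(n)$. If the sum of squared rates is not $o(n)$, there are instances on which the loss is not $o(n)$.
2. We give an additive approximation scheme for a fixed horizon. Up to logarithmic factors, its running time is exponential in $d$ rather than in $n$. We also prove a nearly matching conditional lower bound.
3. We prove a mean value inequality that underlies both positive results. When $d/n$ is small, the expected recourse function can distinguish two states only if one of $\exp(O(d))$ fixed separable convex functions does so.

Section 2 describes and analyzes a learning algorithm that tracks a given target. Section 3 removes the need to know the target. Section 4 proves the lower bounds, and Section 5 concludes.

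## 2. Description and convergence analysis of the slope learning algorithm

### *2.1. Description of SLA*

We identify a separable function that vanishes at zero with its array of slopes, and we let

| | | |
|---|---|---|
| $\theta_{js}$ | = | slope at port $j$ between stocks $s-1$ and $s$, for $1\le s\le N$; |
| $\chi(S)$ | = | the array $\mathbf 1\{S_j\ge s\}$, so that $\theta(S)=\langle\theta,\chi(S)\rangle$; |
| $\Theta_L$ | = | the arrays in $[-L,L]^{nN}$ that are nondecreasing in $s$; |
| $\bar Q_t(S;\theta)$ | = | the expected recourse function $E\,Q_t(S,D_t;\theta)$; |
| $\mathcal C_t$ | = | a compact convex subset of $\Theta_{T+1-t}$, by default all of it; |
| $m_t$ | = | a target for $E\chi(S_t)$, nonnegative and with sum $N$; |
| $\eta$ | = | an accuracy parameter in $(0,\frac12]$. |

To remove ties, we add to $\theta$ the *dither*

$$(\kappa_\xi)_{js}=\frac{\eta}{N}(s-1+\xi_j),$$

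where the $\xi_j$ are uniform on $(0,1)$, independently over ports and periods. Note that $0\le\kappa_\xi(S)\le\eta N$.

The *slope learning algorithm* (SLA) is shown in Figure 1. Like the method of Powell et al. (2004), it updates slopes and restores convexity by projection. Its update direction is the difference between the observed stocks and the target.

---

**SLA**

**Step 1.** Choose an iteration count $k$. Set $R=2T\sqrt{nN}$, $\alpha=R/(2N\sqrt k)$ and $t=1$.

**Step 2.** Choose any $\vartheta^1\in\mathcal C_{t+1}$.

**Step 3.** For $l=1,\dots,k$, simulate periods $1,\dots,t$ with the functions $\theta^2,\dots,\theta^t,\vartheta^l$, using fresh loads and dithers. If the resulting state is $S$, set

$$\vartheta^{l+1}=P_{\mathcal C_{t+1}}\big(\vartheta^l+\alpha(\chi(S)-m_{t+1})\big),$$

where $P$ denotes Euclidean projection.

**Step 4.** Set $\theta^{t+1}=k^{-1}\sum_{l\le k}\vartheta^l$. If $t<T$, increase $t$ and go to Step 2.

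---

Figure 1: **Description of SLA.**

### *2.2. Convergence analysis of SLA*

Divide the ports into *hubs* and *spokes*, and count transit nodes as hubs. A *lane* is an arc between two distinct spokes. Let $\lambda_{ij}$ be the total rate of the lanes from $i$ to $j$. We assume the following in every period, for a constant $\Lambda\ge2$.

(A.1) $N\le\Lambda n$ and $\sum_e\lambda_e\le\Lambda n$.

(A.2) Lanes have $u_e=0$, and $\sum_j(\lambda_{ij}+\lambda_{ji})\le\Lambda$ for every spoke $i$.

With $h$ the number of hubs, the *effective dimension* is the maximum over periods of

$$d=h+\sum_{i\ne j}\lambda_{ij}^2 .$$

Assumption (A.2) can always be met by declaring enough ports to be hubs, at the price of a larger $d$. If all $\lambda_{ij}\le\varepsilon$, then $d\le h+\varepsilon\Lambda n$. Rates of order $1/n$ give $d=h+O(1)$.

Transit nodes can represent empty moves between all pairs of ports. If the ports lie in a square and an empty move costs a fixed charge plus a multiple of the distance, a grid of $h$ transit nodes reproduces these costs within $O(h^{-1/2})$.

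Throughout, $C$ and $c$ denote positive constants that depend only on $\Lambda$. We write $H$ for entropy and $I$ for mutual information.

**Theorem 1.** *Assume (A.1), (A.2) and $d\le\eta^8n$. There are targets $m_2,\dots,m_{T+1}$ for which the dithered policy returned by SLA has expected cost at most*

$$V^*+CT^2\eta n+\mathrm{poly}(N,n,T,1/\eta)\,k^{-1/4}.$$

*Consequently, every instance satisfying (A.1) and (A.2) has*

$$V^{\rm sep}-V^*\le CnT^2(d/n)^{1/8}. \tag{3}$$

#### *2.2.1. Properties of approximations*

We need three lemmas and the mean value inequality. The first lemma shows that a separable policy does not amplify disturbances. Call two states *adjacent* if their $\ell_1$ distance is at most 2.

**Lemma 1.** *For almost every $\xi$, the next state chosen with $\theta+\kappa_\xi$ is unique for all $(S,D)$. Moreover:*

*(a) The next state changes to an adjacent one if $S$ is replaced by an adjacent state, one load is added, or one $\xi_j$ is changed.*

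*(b) Replacing $\theta$ by another separable convex function $\theta'$ changes the next state with probability at most $(N/\eta)\|\theta-\theta'\|_1$.*

*Proof.* The least costs of two different next states differ by a nonconstant affine function of $\xi$. This gives uniqueness.

Join each $j^+$ to a root by $N$ unit *slope arcs*, whose costs are the slopes. Then (2) is a minimum cost flow problem. After either of the first two changes in (a), optimality is restored by sending at most one unit along a simple residual path or cycle (Ahuja et al., 1993). It visits the root at most once, so it changes at most two slope arcs.

Fix $j$. Let $\varphi(s)$ be the least cost, excluding the slope arcs of $j$, when port $j$ ends with $s$ containers. This function is convex on an interval and does not depend on $\xi_j$. Hence port $j$ ends with at least $s$ containers exactly when

$$\varphi(s)-\varphi(s-1)+\theta_{js}+\frac\eta N(s-1+\xi_j)<0, \tag{4}$$

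where increments below and above the interval are read as $-\infty$ and $+\infty$.

The left side grows by at least $\eta/N$ per unit of $s$. Changing $\xi_j$ therefore changes the stock at $j$ by at most one. Optimal flows for consecutive values of $s$ differ by one simple path between $j^+$ and the root. This completes (a).

Changing the slopes of $j$ alters (4) for some $s$ with probability at most $(N/\eta)\sum_s|\theta_{js}-\theta'_{js}|$. Otherwise the whole next state is unchanged. Changing the ports one at a time proves (b). □

The second lemma bounds the effect of choosing a function after seeing its inputs.

**Lemma 2.** *Let $\omega$ consist of independent inputs: Poisson variables of total mean at most $v$, and at most $v$ others. Suppose that each function $f_y$ changes by at most $B$ when one Poisson input increases by one or one other input changes. Put $\bar f_y=Ef_y(\omega)$. For every finite random variable $Y$ and $0<\tau\le1$,*

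$$|E[f_Y(\omega)-\bar f_Y]|\le B\big(2v\tau+I(\omega;Y)/\tau\big).$$

*Proof.* A 1-Lipschitz function of a Poisson variable of mean $\lambda$ has centered log moment generating function at most $\lambda(e^\tau-1-\tau)\le\lambda\tau^2$ (Houdré, 2002). A variable with range one has the bound $\tau^2/8$, by Hoeffding's lemma. Revealing the inputs successively gives

$$\log E\exp\big(\pm\tau(f_y-\bar f_y)/B\big)\le2v\tau^2.$$

Apply the inequality $E_{P'}g\le \mathrm{KL}(P'\|P)+\log E_Pe^g$ to the law of $\omega$ given $Y=y$, and average over $y$. □

Fix an optimal deterministic Markov policy, with states $S_t^*$. These states need not be concentrated. The third lemma shows that they become concentrated after conditioning on a small amount of information.

**Lemma 3.** *There is a function $Z$ of $(S_1^*,\dots,S_T^*)$ with $H(Z)\le CT\eta^2n$ and the following property. Write $E_z$ for expectation given $Z=z$. For every $z$, every $t\le T$ and every finite $\mathcal U\subset\Theta_T$,*

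$$E_z\max_{U\in\mathcal U}\big[E_zU(S_t^*)-U(S_t^*)\big]\le T\sqrt{2N\eta^{-5/2}\log|\mathcal U|}.$$

*Proof.* Put $\beta=\eta^{-5/2}$. Given the trajectory, let $X_t$ be uniform on the $N$ pairs $(j,s)$ with $s\le S^*_{tj}$. Define

$$\mathcal E(Z)=N\sum_{t\le T}\big(H(X_t\mid Z)-\log N\big)\ge0 .$$

Choose $Z$ to minimize $\mathcal E(Z)+\beta H(Z)$ over the finitely many partitions of the trajectories.

For comparison, let $Z_0$ record in each period the ports with more than $\beta$ containers, together with the partial sums of their stocks. One period's record is a subset of size at most $2N/\beta$ of a set of size $n+N$. There are at most $\beta^{2N/\beta}(1+1/\beta)^{n+N}$ such subsets, so $\beta H(Z_0)\le CTn\log\beta$.

Given $Z_0$, each $X_t$ takes at most $N+\beta n$ values. Thus $\mathcal E(Z_0)\le TN\log(1+\beta n/N)\le CTn\log\beta$. Minimality now gives

$$H(Z)\le CTn\beta^{-1}\log\beta\le CT\eta^2n.$$

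On the cell $z$, let $Y\in\mathcal U$ attain the maximum in the lemma. Splitting this cell according to $Y$ cannot improve the objective. Hence $N\,I(X_t;Y\mid Z=z)\le\beta\log|\mathcal U|$.

On this cell the law of $X_t$ given $Y$ is $E_z[\chi(S_t^*)\mid Y]/N$. By Pinsker's inequality, the expectation in the lemma is at most $TN\sqrt{2I(X_t;Y\mid Z=z)}$, which proves the bound. □

We now state the structural result.

**Theorem 2.** *Assume (A.1), (A.2) and $d\le\eta^3n$. Fix a period $t$ and $\theta\in\Theta_L$, and put $K=L+1$. There is a set $\mathcal U_t(\theta)\subset\Theta_K$ with $\log|\mathcal U_t(\theta)|\le Cd\eta^{-7/2}$ such that, for all states $S$ and $S'$,*

$$\bar Q_t(S;\theta)-\bar Q_t(S';\theta)\le\max_{U\in\mathcal U_t(\theta)}\,[U(S)-U(S')]+CK\eta n. \tag{5}$$

*Proof.* **Step 1: bounded prices.** Put $M=\lceil1/\eta\rceil$ and $\gamma=K/M$. Round all costs and slopes toward zero to multiples of $\gamma$. This changes $Q_t$ by at most $3\gamma N\le CK\eta n$. Replace each $u_e$ by $\min(u_e,N)$.

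Join every node to the root, in both directions, by uncapacitated *penalty arcs*. These cost $K$ at port nodes and $2K$ at transit nodes.

The value at a state does not change. Indeed, every cycle leaves the root by a penalty arc and has nonnegative cost, so cycles can be deleted. A remaining path that uses a penalty arc from a destination can use a free slope arc instead. Any other path with a penalty arc costs at least $K$, and can be replaced by holding followed by a free slope arc.

The problem is now feasible for every integer supply vector $b$, with the root absorbing the balance. By duality, its value is

$$\max_p\Big\{p^{\top}b-\sum_e \mathrm{cap}_e\,(p_{\mathrm{tail}(e)}-p_{\mathrm{head}(e)}-c_e)^+\Big\}. \tag{6}$$

The sum omits the penalty arcs, the root has potential zero, and each $|p_a|$ is at most the penalty at node $a$. Some maximizer has all its coordinates in $\gamma\mathbb Z$.

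**Step 2: removing the hubs.** Fix the potentials of all hub nodes at a grid vector $p$, and call the resulting maximum $Q^p$. Then $Q_t=\max_pQ^p$, over at most $(4M+1)^{2h}$ vectors. By (6), one load changes $Q^p$ by at most $4K$. Lemma 2 with $\tau=\eta$ gives

$$\max_pEQ^p(S)\le\bar Q_t(S;\theta)\le\max_pEQ^p(S)+CK\eta n .$$

It therefore suffices to prove (5) for each $EQ^p$ and take the union of the sets obtained.

Up to a term independent of $S$, we have $Q^p=\sum_{\text{hub ports }i}p_{i^-}S_i+\Phi$. Here $\Phi$ is the value of a network on the spokes and the root. Arcs at hubs are redirected to the root, with costs shifted by the potentials.

At each spoke $j$, add a Poisson($\eta$) supply at $j^+$ and subtract another at $j^-$, all independently. This *noise* changes $E\Phi$ by at most $2K\eta n$. From now on $b$ includes the noise.

Let $\delta_a$ be the unit vector at $a$ if $a$ is a destination, and its negative if $a$ is an origin. Define the price

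$$W_a(b)=\Phi(b+\delta_a)-\Phi(b)\in\gamma\mathbb Z\cap[-K,K].$$

The objective in (6) is supermodular in $(p,b)$, and maximization over a box preserves supermodularity (Topkis, 1998). Thus $\Phi$ is supermodular as well as convex. Hence $W_a$ is nondecreasing in $b$ at destinations and nonincreasing in $b$ at origins. The same holds after a spoke is deleted.

**Step 3: single-port problems.** An *offer* at $i^-$ is a unit arc to the root, and an offer at $i^+$ is a unit arc from the root. Offers costing at least $K$ are dominated by penalty arcs and can be ignored.

A *profile* $\nu$ gives, for each spoke node $a$ and each $r\in\gamma\mathbb Z\cap[-2K,K)$, the rate $\nu_a(r)\in[0,\Lambda]$ of offers costing at most $r$. Let $G_i(s;\nu)$ be the expected optimal cost of spoke $i$ alone, with stock $s$ and with its lanes replaced by Poisson offers of these rates. The spoke keeps its other arcs and its noise. This function is convex in $s$, with slopes in $[-K,K]$. Moreover,

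$$|G_i(s;\nu)-G_i(s;\nu')|\le\gamma\sum_{a\in\{i^-,i^+\}}\sum_r|\nu_a(r)-\nu'_a(r)|. \tag{7}$$

To see this, generate the offers at $a$ from a unit-rate Poisson process on $(0,\infty)$. Give the point $y$ the least cost $r$ with $\nu_a(r)\ge y$, or cost $K$ if there is none. The right side of (7) is then the expected total change in the offer costs.

For a lane $e$ at $i$, let $a(e)$ be its other end. A price vector $W$ defines a profile $\nu(W)$, in which $e$ produces offers of cost $c_e+W_{a(e)}$ at rate $\lambda_e$.

**Step 4: deleting one spoke.** Fix any vector $\sigma$ of spoke stocks. Let $f(\sigma)=E\Phi$, and let $W$ be the random price vector at $\sigma$. Let $\Psi$ and $W'$ be the value and prices after spoke $i$ and its lanes are deleted. Put $\rho_i=\sum_j(\lambda_{ij}^2+\lambda_{ji}^2)$. We claim that, for every $s$,

$$\big|f(s,\sigma_{-i})-E\Psi-E\,G_i(s;\nu(W))\big|\le4\Lambda K\sqrt{\rho_i/\eta}. \tag{8}$$

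Let $\Xi$ be the set of lane loads at $i$, and let $b$ now denote the supplies at the other spokes. Using the loads in $A\subseteq\Xi$ changes these supplies to $b_A=b+\sum_{\ell\in A}\delta_{a(\ell)}$. By integrality,

$$\Phi=\min_{A\subseteq\Xi}\{\psi(A)+\Psi(b_A)\}, \tag{9}$$

where $\psi(A)$ is the cost of these loads plus the least cost incurred within spoke $i$.

Let $\Delta_a(\Xi)$ be the oscillation of $W'_a(b_A)$ over $A\subseteq\Xi$. By monotonicity, one extreme occurs when $A$ consists of all outgoing loads and the other when it consists of all incoming loads. Which is larger depends only on the type of $a$. Thus $E\Delta_a(\Xi)$ is a difference of two expectations.

Adding all outgoing loads only raises the noise rate at each $j^+$ from $\eta$ to $\eta+\lambda_{ij}$. The relative entropy of this change is at most $\sum_j\lambda_{ij}^2/\eta$. Incoming loads are treated in the same way. Since $|W'_a|\le K$, Pinsker's inequality gives

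$$E\Delta_a(\Xi)\le2K\sqrt{\rho_i/\eta}\qquad\text{for every }a. \tag{10}$$

Adding the loads of $A$ one at a time shows that

$$\Big|\Psi(b_A)-\Psi(b)-\sum_{\ell\in A}W'_{a(\ell)}(b)\Big|\le\sum_{\ell\in\Xi}\Delta_{a(\ell)}(\Xi\setminus\ell).$$

Because $\Xi$ is Poisson, the right side has expectation $\sum_e\lambda_eE\Delta_{a(e)}(\Xi)\le2\Lambda K\sqrt{\rho_i/\eta}$, where $e$ runs over the lanes at $i$.

Substitute this linear approximation into (9). What remains after subtracting $\Psi(b)$ is the single-port problem with prices $W'(b)$. These prices are independent of the loads and noise at $i$. Its expected value is therefore $E\,G_i(s;\nu(W'(b)))$.

Finally, by (9), $W_a$ is a difference of two minima over the same sets $A$. It lies between the least and greatest values of $W'_a(b_A)$, so $|W_a-W'_a(b)|\le\Delta_a(\Xi)$. By (7) and (10), replacing $W'(b)$ with $W$ costs at most another $2\Lambda K\sqrt{\rho_i/\eta}$. This proves (8).

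Since $\sum_i\rho_i\le2d$, the errors in (8) sum to at most $CK\sqrt{dn/\eta}\le CK\eta n$.

Now let $\sigma_i$ equal $S_i$ with probability $\tau$ and $S'_i$ otherwise, independently over spokes. Differentiating in $\tau$ and applying (8) gives

$$\begin{aligned}f(S)-f(S')&=\int_0^1\sum_iE\big[f(S_i,\sigma_{-i})-f(S'_i,\sigma_{-i})\big]\,d\tau\\&\le\max_W\sum_i\big[G_i(S_i;\nu(W))-G_i(S'_i;\nu(W))\big]+CK\eta n .\end{aligned} \tag{11}$$

**Step 5: there are few profiles.** Write $\nu(W)=\mathbf Ay$, where $y_{a,w}=\mathbf 1\{W_a\le w\}$ for $w\in\gamma\mathbb Z\cap[-3K,2K]$. The entry of $\mathbf A$ in row $(a,r)$ and column $(a',w)$ is the total rate of the lanes of cost $r-w$ joining $a$ and $a'$. Its row and column sums are at most $\Lambda$. Therefore

$$\|y\|_2^2\le12nM,\qquad\|\mathbf A\|_{\rm op}\le\Lambda,\qquad\|\mathbf A\|_F^2\le6Md .$$

At most $12d/\eta^3$ singular values exceed $\eta$. Discarding the others changes $\mathbf Ay$ by at most $\eta\sqrt{12nM}$ in Euclidean norm. A grid in the remaining subspace thus gives at most $(C/\eta)^{12d/\eta^3}$ vectors, one of which is within $C\eta\sqrt{nM}$ of each $\nu(W)$. Project these vectors onto the convex set of profiles.

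Profiles have at most $6nM$ coordinates. By (7), replacing $\nu(W)$ with the nearest of these profiles changes (11) by at most $C\gamma\eta nM=CK\eta n$.

For each such profile $\nu$ and each $p$, put the function

$$U(S)=\sum_{\text{hub ports }i}p_{i^-}S_i+\sum_{\text{spokes }i}\big[G_i(S_i;\nu)-G_i(0;\nu)\big]$$

in $\mathcal U_t(\theta)$. These functions lie in $\Theta_K$, and their number is as claimed. □

#### *2.2.2. Proof of Theorem 1*

Any two policies differ in cost by at most $2NT$, so we may assume $T\le1/\eta$. We use only the following property of the sets $\mathcal C_t$. Theorem 2 provides it for the default sets.

(P) For every $t\le T$ and $\theta\in\mathcal C_{t+1}$, inequality (5) holds with error $CT\eta n$ for some $\mathcal U\subseteq\mathcal C_t$ with $\log|\mathcal U|\le C\eta^{9/2}n$.

*Part 1: The target.* Take $Z$ from Lemma 3. Conditioning on $Z$ biases the loads, and we measure the bias by

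$$b_t(z)=\max_{\theta\in\Theta_{T-t}}E_z\big[\bar Q_t(S^*_t;\theta)-Q_t(S^*_t,D_t;\theta)\big].$$

One load changes $Q_t$ by at most $2T$, because its container can be held instead. Apply Lemma 2 with $\tau=\eta$, conditionally on the earlier loads $D_{<t}$, which determine $S_t^*$. This gives

$$Eb_t(Z)\le2T\big(2\Lambda\eta n+I(D_t;Z\mid D_{<t})/\eta\big).$$

By the chain rule, the information terms sum to at most $H(Z)$. Hence $\sum_tEb_t(Z)\le CT^2\eta n$.

Let $J_t^z$ be the expected cost of the optimal policy before period $t$, given $Z=z$. Some $z$ then satisfies

$$J^z_{T+1}+\sum_tb_t(z)\le V^*+CT^2\eta n. \tag{12}$$

Fix this $z$ and set $m_t=E_z\chi(S_t^*)$.

*Part 2: Tracking the target.* Take any functions $\theta^t\in\mathcal C_t$. For their dithered policy, let $J_t$ be the expected cost before period $t$, and let $\mu_t=E\chi(S_t)$. Define

$$g_t=\max_{\theta\in\mathcal C_{t+1}}\langle\theta-\theta^{t+1},\mu_{t+1}-m_{t+1}\rangle,\qquad \Pi_t=J_t-J_t^z+\max_{\theta\in\mathcal C_t}\langle\theta,\mu_t-m_t\rangle .$$

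Then $g_t\ge0$, $\Pi_1=0$ and $\Pi_{T+1}=J_{T+1}-J^z_{T+1}$.

Our decision minimizes (2) up to the dither, while the optimal policy's decision is feasible in its own state. Consequently,

$$\begin{aligned}J_{t+1}-J_t+\langle\theta^{t+1},\mu_{t+1}\rangle&\le E\bar Q_t(S_t;\theta^{t+1})+\eta N,\\J^z_{t+1}-J^z_t+\langle\theta^{t+1},m_{t+1}\rangle&\ge E_z\bar Q_t(S^*_t;\theta^{t+1})-b_t(z).\end{aligned} \tag{13}$$

Take $\mathcal U$ from (P) for $\theta^{t+1}$. By Lemma 1(a) and induction over periods, one load or dither coordinate changes $U(S_t)$ by at most $2T$. Lemma 2, with $v=\Lambda nT$ and $\tau=\eta/T$, gives

$$E\max_{U\in\mathcal U}\langle U,\chi(S_t)-\mu_t\rangle\le CT\eta n .$$

Lemma 3 gives the same bound for $E_z\max_U\langle U,m_t-\chi(S_t^*)\rangle$. Taking expectations in (5), we obtain

$$E\bar Q_t(S_t;\theta^{t+1})-E_z\bar Q_t(S_t^*;\theta^{t+1})\le\max_{U\in\mathcal C_t}\langle U,\mu_t-m_t\rangle+CT\eta n .$$

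Together with (13), this yields $\Pi_{t+1}\le\Pi_t+b_t(z)+g_t+CT\eta n$. Summing over $t$ and using (12),

$$J_{T+1}\le V^*+CT^2\eta n+\sum_tg_t. \tag{14}$$

*Part 3: Convergence of the slopes.* Given the earlier functions, Step 3 of SLA is projected stochastic gradient ascent on the concave function

$$\Gamma(\theta)=E\,Q_t(S_t,D_t;\theta+\kappa_\xi)-\langle\theta,m_{t+1}\rangle .$$

Its gradient at $\theta^{t+1}$ is $\mu_{t+1}-m_{t+1}$. By Lemma 1(b), the gradient is Lipschitz with constant $\ell=\sqrt{2n}\,N^2/\eta$.

The domain has diameter at most $R$, and the sampled gradients have norm at most $2N$. The standard bound for averaged iterates (Nemirovski et al., 2009) gives $\max\Gamma-E\Gamma(\theta^{t+1})\le2NR/\sqrt k$.

Move a fraction $\tau$ of the way from $\theta^{t+1}$ to the maximizer defining $g_t$. This shows that

$$\max\Gamma-\Gamma(\theta^{t+1})\ge\tau g_t-\ell R^2\tau^2/2 .$$

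With $\tau=k^{-1/4}$, we obtain $Eg_t\le(2NR+\ell R^2/2)k^{-1/4}$. Now (14) proves the first assertion.

Fixing the output and the dithers at values no worse than average gives a separable policy, whose next state is always unique. To obtain (3), let $k\to\infty$ and let $\eta$ decrease to $(d/n)^{1/8}$. If $d/n\ge2^{-8}$, the bound $2NT$ suffices. ■

## 3. SLA without a given target

The target in Theorem 1 depends on an optimal policy. We now use Theorem 2 to reduce the search for it to a list of candidates.

**Theorem 3.** *Fix $\Lambda$, $T$ and $\delta>0$. For every instance satisfying (A.1) and (A.2), a randomized algorithm finds, with probability at least $2/3$, a policy of expected cost at most $V^*+\delta n$ and an estimate of $V^*$ within $\delta n$. Its running time is*

$$\exp\big(O((1+d)\log^Tn)\big)$$

*times a polynomial in the input size. For bounded $d$ the time can be made polynomial. The policy is separable when $d/n$ is below a positive constant depending on $\Lambda$, $T$ and $\delta$.*

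*Proof.* Let $\eta\le\frac12$ be a sufficiently small multiple of $\delta/T^2$.

Suppose first that $d>\eta^8n$. There are then at most $2^{N+n}=\exp(O(d))$ states. Use backward dynamic programming, estimating each expectation within $\eta n$ by sampling. The resulting greedy policy loses at most $2T\eta n$.

Now suppose that $d\le\eta^8n$. We construct finite sets $\mathcal N_t$ backward from $\mathcal N_{T+1}=\{0\}$, and take $\mathcal C_t$ to be their convex hulls. Let $\mathcal M_{t+1}$ consist of all averages of $q=\lceil C\eta^{-2}\log(2nN)\rceil$ members of $\mathcal N_{t+1}$, allowing repetitions. Put

$$\mathcal N_t=\bigcup_{\theta\in\mathcal M_{t+1}}\mathcal U_t(\theta).$$

Given $\theta\in\mathcal C_{t+1}$, sample $q$ members according to its convex weights. Hoeffding's inequality shows that some member of $\mathcal M_{t+1}$ is within $T\eta$ of $\theta$ in every slope. This changes $Q_t$ by at most $T\eta N$, so (P) holds. Also,

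$$\log|\mathcal N_t|\le q\log|\mathcal N_{t+1}|+O(d),$$

and hence $\log|\mathcal N_t|=O(d\log^{T-t}n)$.

The proof of Theorem 2 constructs $\mathcal U_t(\theta)$ from a singular value decomposition, two grids, and single-port expectations. Estimate the slopes of the latter within $\eta$, using common samples for all stock levels. This preserves convexity and the slope bounds, and adds at most $2\eta N$ to the error in (5). Inverse polynomial precision suffices for the decomposition and for the projections in SLA.

Next, $m_t/N$ is a probability distribution on the pairs $(j,s)$. Sample $q'=\lceil C\eta^{-2}\log(2|\mathcal N_t|)\rceil$ pairs from it, and let $\tilde m_t$ be $N$ times their empirical distribution. With positive probability,

$$|\langle U,m_t-\tilde m_t\rangle|\le T\eta N\qquad\text{for all }U\in\mathcal C_t .$$

Enumerate all of the at most $(nN)^{q'}$ empirical targets in each period, and run SLA for every combination.

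For a combination satisfying the last display, each gap $g_t$ changes by at most $2T\eta N$ when $m$ is replaced by $\tilde m$. Part 3 above applies to any target. By (14) and Markov's inequality, polynomially many iterations give cost at most $V^*+CT^2\eta n$ with probability at least $0.9$.

Finally, draw polynomially many dithers for each output. Costs lie in $[-NT,NT]$, so with high probability some draw for the good output is within $\eta n$ of its mean or better. Evaluate all resulting policies by simulation, and return the best one with its estimated cost. The counts above give the stated running time.

For bounded $d$, use $q=\lceil|\mathcal N_{t+1}|/\eta\rceil$ instead. Rounding convex weights to multiples of $1/q$ again gives (P). The sizes $|\mathcal N_t|$ are then bounded independently of $n$, so there are polynomially many targets. ■

When empty repositioning is always possible, the loss per period does not depend on the horizon.

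**Corollary 1.** *Assume (A.1) and (A.2). Suppose that in every period each port can reach every other by an uncapacitated route, for example through a transit node. Then*

$$V^{\rm sep}-V^*\le CnT(d/n)^{1/16}.$$

*Proof.* Divide the horizon into blocks of $T_0$ periods, the last possibly shorter. In the first period of every block after the first, use slope $-3$ at port 1 and zero elsewhere. This collects all containers at port 1, and costs at most $2N$ more than the optimal policy pays in that period.

The rest of the block is an instance with a fixed initial state. In its first period one can move to a state drawn from the optimal policy's distribution, and then follow that policy. This costs at most another $2N$.

Apply (3) to each block. There are at most $T/T_0$ restarts, each costing at most $4N$, and the remaining loss is at most $CnTT_0(d/n)^{1/8}$. Take $T_0=\min\{T,\lceil(n/d)^{1/16}\rceil\}$, noting that there is no restart when $T_0=T$. □

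## 4. Lower bounds on performance

We show that the dependence on $d$ is necessary, first for the quality of separable policies and then for running time.

### *4.1. Effectiveness*

**Theorem 4.** *Let $(\lambda_{ij})$ be any rate matrix on $n-1$ spokes satisfying (A.2), and suppose that $d=1+\sum\lambda_{ij}^2\ge C$. There is an instance satisfying (A.1), with one hub, four periods and these lane rates in every period, for which*

$$V^{\rm sep}-V^*\ge cn(d/n)^2 .$$

*Proof.* Put $\lambda_0=(d-1)/(2\Lambda n)$. Rates below $\lambda_0$ contribute at most half of $\sum\lambda_{ij}^2$, and the lanes at one spoke contribute at most $\Lambda^2$. A maximal matching therefore contains $k\ge(d-1)/(4\Lambda^2)$ disjoint ordered pairs $(i,j)$ with $\lambda_{ij}\ge\lambda_0$. Put $q=1-e^{-\lambda_0}\ge cd/n$.

Each matched spoke starts with one container. Holding is free, and no arc leads from the hub to a spoke. Each pair has the following opportunities.

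1. In period 1, loads from $j$ to the hub have rate 1 and profit $1/2$.
2. In period 2, loads from $i$ to the hub have profit $q/16$ (low) or $q/8$ (high), each at rate 1.
3. In period 3, the lane from $i$ to $j$ has cost zero.
4. In period 4, an arc of fixed capacity one from $j$ to the hub has profit $1/4$.

Every other use of a lane costs 1.

The excess cost of a policy is the expected sum of its one-period losses, measured with the optimal cost-to-go. An additional container is worth between $0$ and $1/2$. Replacing a move of cost 1 by holding therefore saves at least $1/2$. In particular, the optimal cost-to-go is additive over pairs.

Call a pair *spoiled* if a move of cost 1 touches it in the first two periods, or if it declines to serve an available load in period 1. Each such move spoils at most two pairs, and declining loses at least $1/4$. Thus we can charge $1/4$ to each spoiled pair.

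Consider an unspoiled pair in period 2. If $j$ is stocked, the container at $i$ has no future value, so declining a low load loses $q/16$. If $j$ is empty, that container is worth at least $q/4$, so serving either load loses at least $q/8$.

Let $\pi$ be an optimal dual price at the hub's destination node in period 2. Call a pair *reluctant* if $\theta^3_{i1}<\pi-3q/32$, and *eager* otherwise. By complementary slackness, an unspoiled reluctant pair serves no low load. An unspoiled eager pair does not hold at $i$ when a high load is available.

Call a reluctant pair *trapped* if it has no load in period 1, and has a low load but no high load in period 2. Call an eager pair trapped if it has a load in period 1 and a high load in period 2. Every trapped pair accounts for a loss of at least $q/16$.

The price $\pi$ is random, but it divides the pairs in one of at most $k+1$ fixed ways. For each division, pairs are trapped independently with probability at least $0.08$. By Hoeffding's inequality and a union bound, for large $k$ every division has at least $0.04k$ trapped pairs with probability at least $1/2$. The expected loss is at least $cqk$, which proves the theorem. ■

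Together, Theorems 1 and 4 give a characterization. Consider a sequence of rate matrices satisfying (A.2), and fix $T\ge4$. Separable policies lose $o(n)$ on all instances with these rates, $o(n)$ hubs and (A.1) **if and only if** $\sum\lambda_{ij}^2=o(n)$.

### *4.2. Efficiency*

We use the following consequence of the quasilinear PCP theorem (Dinur, 2007) and the reductions of Papadimitriou and Yannakakis (1991). There are constants $\Delta$ and $c_0\in(0,1)$ such that it is NP-hard to estimate, within $c_0v$, the maximum cut of a graph with $v$ vertices and degrees at most $\Delta$. Under the randomized exponential time hypothesis, no randomized algorithm does so in time $\exp(O(v^{b}))$ with $b<1$.

**Theorem 5.** *There is an absolute constant $\delta>0$ with the following property. For every fixed $a\in(0,1]$, estimating $V^*$ within $\delta n$ is NP-hard on instances with $\Lambda=2$, $T=3$, one hub and $d\le n^a$. Under the randomized exponential time hypothesis, it cannot be done in time $\exp(n^b)$ for any $b<a$.*

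*Proof.* Given such a graph, create $r=\lceil v^{1/a-1}\rceil$ spokes for each vertex. Add a hub holding $N=rv$ containers, so that $n=N+1$. Let $\lambda=c_0/(8\Delta^2)$, and make holding free.

1. In period 1, one container may be sent to each spoke at cost 1.
2. In period 2, copies of adjacent vertices are joined in both directions by lanes of rate $\lambda/r$ and cost $-1/2$.
3. In period 3, each spoke has a second holding arc, with capacity one and cost $-1$.

The assumptions hold, and $d\le1+\Delta\lambda^2v\le v\le n^a$ for $v\ge2$.

Fix the spokes stocked in period 1. The least total cost splits over the components of the graph of realized loads. A component with $k$ loads costs between $-k/2$ and $0$. A component with one load costs $-1/2$ if the load goes from a stocked spoke to an empty one, and zero otherwise.

The expected number of loads is at most $\Delta\lambda N$. Each shares an end with another with probability at most $4\Delta\lambda$. Let $x_u$ be the stocked fraction of the copies of vertex $u$. The expected cost is therefore within $2\Delta^2\lambda^2N$ of

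$$-\frac{\lambda r}{2}\sum_{\{u,w\}\text{ an edge}}\big[x_u(1-x_w)+x_w(1-x_u)\big].$$

The sum is multilinear, so its maximum is the maximum cut. An estimate of $V^*$ within $\delta n$ thus determines the maximum cut within $(4\Delta^2\lambda+4\delta/\lambda)v$. Take $\delta=\lambda c_0/8$. Since $n=O(v^{1/a})$, both assertions follow. ■

For $d\le n^a$, Theorem 3 takes time $\exp(n^{a+o(1)})$. Theorem 5 shows that the exponent $a$ cannot be improved under this hypothesis.

## 5. Conclusion

For integer fleet problems with Poisson loads and bounded traffic, the effective dimension $d$ answers two questions. It determines when separable piecewise linear approximations lose a vanishing amount per port, and it determines the exponent of the time needed to find a nearly optimal policy. When $d=n^a$ with $0<a<1$, nearly optimal separable functions exist, but the optimal value is NP-hard to approximate. The limitation in that range lies in learning the functions and not in their separable form.

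The results have limits. The errors are additive, the constants are large, and we report no numerical experiments. The exponents $1/8$ and $2$ in Theorems 1 and 4 do not match. We also do not show that the usual updates based on dual variables find good functions. Correlated loads, travel times of several periods, and conditions under which those updates succeed remain open.
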